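# Communication Lower Bounds and Algorithms for Multi-TTM with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The communication bounds of Al Daas, Ballard, Grigori, Kumar and Rouse for parallel Multiple Tensor-Times-Matrix (Multi-TTM) computation place no limit on memory. We study the case in which each processor has only $m$ words beyond its share of the input tensor, and the tensor must be intact at the end. For load balanced atomic algorithms that never alter the tensor, we prove a lower bound on the critical path cost for arbitrary dimensions. We attain it up to a constant factor and an explicit additive term, provided that the sizes are powers of two and $m$ exceeds a constant multiple of that term.

For cubical tensors of fixed order $d\ge3$ and small ranks, let $W$ be the optimal atomic cost with unlimited memory. Under the same provisos, once $m$ falls below a small multiple of $W$, the optimal cost is $\Theta(W^d/m^{d-1})$ if the tensor stays in place and $\Theta(W^2/m)$ if it may be moved. For bounded ranks, both lower bounds hold for arbitrary smooth operations. In exact arithmetic, an algorithm that temporarily overwrites the tensor avoids both bounds and costs $O(W)$.

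## 1. Introduction

A Tucker decomposition represents a large tensor by a small core and one factor matrix per mode. The core is obtained by multiplying the tensor by all the factor matrices, an operation called Multi-TTM. The tensor often takes up most of the memory of the machine. It also has to survive the operation, because iterative methods read it many times.

Al Daas et al. [1] proved a communication lower bound for atomic parallel Multi-TTM and gave a matching algorithm. Their algorithm gathers all the operands of a processor before it starts to compute, and they left the case of limited memory open. We address that question here.

Let the input and output tensors have $n$ and $r$ entries, and let each of $P$ processors have $M$ words of memory. The usual memory-dependent argument gives the bound $\Omega(nr/(PM))$. When $P\le n/r$, this never exceeds the bound of [1] by more than a constant factor. Nevertheless, limited memory can raise the cost polynomially. The relevant parameter is the *workspace* $m=M-n/P$, and its effect depends on what the algorithm may do with the tensor.

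The results are simplest for cubical tensors of fixed order $d\ge3$. Put $W=(nr/P)^{1/d}$ and suppose $r\le W$, so that the bound of [1] is $\Theta(W)$. Let $\sigma$ be one processor's share of the matrices and the output, plus $\log_2P$. If all sizes are powers of two and $16(d+1)\sigma\le m\le\varepsilon W$ for a small constant $\varepsilon$, the costs are as follows.

| The input tensor | Communication cost | Lower bound proved for |
|---|---|---|
| stays in place | $\Theta(W^d/m^{d-1})$ | load balanced atomic algorithms; all smooth algorithms if the ranks are bounded |
| may be moved but not altered | $\Theta(W^2/m)$ | all monotone algorithms; all smooth algorithms if the ranks are bounded |
| may be altered and restored, in exact arithmetic | $O(W)$ | (upper bound only) |

The middle bound cannot be proved by counting the words that a processor communicates. Our optimal algorithm moves only $O(W)$ words per processor. Its critical path is longer because the processors must take turns using one another's memory.

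This paper contributes:

- a memory-dependent lower bound for load balanced atomic Multi-TTM with arbitrary dimensions, including a tradeoff with computation;
- an algorithm that borrows memory and, for power-of-two sizes and $m\ge16(d+1)\sigma$, attains this bound up to a constant factor and an additive $O(\sigma)$;
- lower bounds without atomicity or load balance, for algorithms that keep an unaltered copy of the tensor;
- an algorithm showing that this last restriction cannot be dropped.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the atomic lower bound and the matching algorithm. Section 6 removes atomicity, and Section 7 presents the overwriting algorithm. Section 8 derives the table, and Section 9 concludes.

## 2. Related Work

Memory-dependent bounds go back to Hong and Kung [2], who divided an execution into segments and bounded the work in each. Irony et al. [3] treated parallel matrix multiplication in this way, and Christ et al. [4] treated general loop nests. The term $nr/(PM)$ in our bound is an instance of their method. Ballard et al. [5] proved memory-dependent bounds for the matricized tensor times Khatri–Rao product. For Multi-TTM, TuckerMPI [6] multiplies by one matrix at a time, and Minster et al. [7] compare this with multiplying by all of them at once. We are not aware of an earlier Multi-TTM lower bound in terms of workspace.

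Lam et al. [8] and Beame et al. [9] proved two-party tradeoffs between communication and workspace for problems such as matrix-vector multiplication. Our atomic bound for a tensor that stays in place is of that kind. Solomonik et al. [10] obtained critical path bounds from long dependency chains, which Multi-TTM does not have. Our argument instead uses cumulative memory, introduced by Alwen and Serbinenko [11]. Letting the length of a segment depend on the memory in use is an idea found in the work of Beame and Kornerup [12].

Communication with smooth messages was studied by Abelson [13]. Counting Taylor coefficients to rule out compositions of functions of few variables is a classical argument associated with Hilbert's thirteenth problem [14].

Computing in occupied registers is due to Ben-Or and Cleve [15] and underlies catalytic computation [16]. The cancellation identity in Section 7 is standard in that area; see, for example, Cook and Mertz [17]. Dumas and Grenet [18] use the inputs themselves as restorable workspace. Morrison Orozco et al. [19] use catalytic memory to beat time-space lower bounds.

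## 3. Notations and Preliminaries

Let $X$ be an $n_1\times\cdots\times n_d$ tensor and let $A^{(l)}$ be an $n_l\times r_l$ matrix for $l\in[d]$, where $d,n_l,r_l\ge2$. Multi-TTM computes

$$Y(j)=\sum_i X(i)\prod_{l=1}^dA^{(l)}(i_l,j_l),$$

where $i$ and $j$ are multi-indices. We call each summand a *term*, and write

$$n=\prod_l n_l,\qquad r=\prod_l r_l,\qquad k_l=n_lr_l,\qquad V=\frac nP,\qquad F=\frac{nr}P .$$

Throughout, $n\ge r$, $k_1\le\cdots\le k_d$, and $P\ge2$ divides $n$. Constants in asymptotic notation depend only on $d$ unless stated otherwise.

### 3.1. Parallel Computation Model

We add a memory limit to the fully connected model of [1]. Each processor holds at most $M=V+m$ words. Loop counters are not charged.

At each of the times $0,1,\dots,T$, the processors compute locally. In the *step* between two consecutive times, each processor may send one word and receive one word. The network stores nothing, and the schedule does not depend on the data. The *communication cost* is $T$, the bandwidth cost along the critical path.

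Initially there is one copy of the inputs, with $V$ entries of $X$ on each processor. In particular $m\ge k_d/P$. At the end, every entry of $Y$ is held by some processor and $X$ is back in its initial position.

**Definition 3.1.** An algorithm is *preserving* if the final copy of each entry of $X$ comes from its initial copy by copying and sending alone. It is *pinned* if each entry stays unchanged on its initial processor throughout. Both kinds of algorithm may make additional copies.

**Definition 3.2.** We use three increasingly general kinds of arithmetic.

- An *atomic* algorithm evaluates each term once, on a processor that holds its $d+1$ factors at that time. Between times it stores only input entries and partial sums of entries of $Y$. It is *load balanced* if every processor evaluates $F$ terms. Its *computation cost* is the sum, over all times, of the largest number of terms evaluated by one processor at that time.
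- A *monotone* algorithm computes $Y$ as a polynomial using addition, multiplication and nonnegative constants.
- A *smooth* algorithm may apply arbitrary $C^\infty$ functions to the real words it holds. It need only be correct on a nonempty open set of inputs.

In [1], atomicity only requires that one processor access all the factors of a term. With limited memory one must also say when, and we require them to be present together. Algorithms that keep partial products, such as a sequence of classical matrix multiplications, are monotone. Algorithms that use subtraction, division or fast matrix multiplication are smooth.

### 3.2. Existing Results

Define $\xi$ by $\prod_l\min(\xi,k_l)=F$, and put $x_l=\min(\xi,k_l)$ and $\rho=\min(r,\sqrt F)$. The following is [1, Theorem 7.2], with its cases written as one formula.

**Theorem 3.3.** In a load balanced atomic algorithm, some processor performs at least

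$$\mathrm{LB}=\sum_l\Big(x_l-\frac{k_l}P\Big)+\Big(\rho-\frac rP\Big)+\Big(\frac F\rho-V\Big)$$

sends or receives. Hence $T\ge\mathrm{LB}/2$.

The ratios $k_l/x_l\ge1$ are nondecreasing and have product $P$, so $k_{d-1}/x_{d-1}\le\sqrt P$. Also $r/\rho\le\sqrt P$. Every bracket in LB is nonnegative, and therefore

$$\mathrm{LB}\ge(1-P^{-1/2})(x_{d-1}+\rho)\ge\tfrac14(x_{d-1}+\rho).\tag{3.1}$$

We also use the Loomis–Whitney inequality [20]: for a finite set $E$ of triples, $|E|^2$ is at most the product of the sizes of its three projections onto pairs of coordinates.

## 4. Lower Bounds for Atomic Multi-TTM

A processor can enlarge its workspace to $w$ words by sending tensor entries away. Filling that space with operands takes about $w$ steps, so it ties up about $w^2$ word-steps of memory. The whole machine has only about $PmT$ word-steps to spare. We first find the best choice of $w$ and then make this accounting precise.

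### 4.1. An Optimization Problem

For $w\ge1$ and $1\le h\le\infty$, let

$$G(w)=\min\Big\{F,\ Mw,\ \prod_l\min(w,k_l),\ w\prod_l\min(w,n_l)\Big\},$$

$$\tau(w)=\frac{Fw}{G(w)},\qquad \Phi(h)=\min_{1\le w\le h}\frac{Fw^2}{G(w)}.$$

Up to constants, $G(w)$ bounds the terms obtainable from $w$ matrix entries and partial sums. Thus $\tau$ measures steps and $\Phi$ measures word-steps.

Put $D=\min(M,n,k_1\cdots k_{d-1})$. Expanding the products shows that $G(w)=\min\{F,Dw,G_2(w)\}$, where $G_2$ is a minimum of monomials in $w$ of degrees between $2$ and $d+1$. Consequently,

$$\min\{F,\alpha G(w)\}\le G(\alpha w)\le\alpha^{d+1}G(w)\qquad(\alpha\ge1).\tag{4.1}$$

**Lemma 4.1.** Let $M\ge1$, and let $w_0$ be the least $w\ge1$ with $G(w)=\min(F,Dw)$. The minimum defining $\Phi(h)$ is attained at $w=\min(h,w_0)$. Moreover,

$$w_0\le\min(M,4\mathrm{LB}),\qquad \tau(w_0)\le\max\{4\mathrm{LB},\,F/M,\,k_d/P\}.$$

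*Proof.* Consider $w=\max(x_{d-1},r)$. Since $w\ge r$, the fourth expression in $G$ is at least the third. Since $w\ge\xi$ or $w\ge k_{d-1}$, the third is at least $\min(F,Dw)$. So $w_0$ exists and $w_0\le\max(x_{d-1},r)$.

Below $w_0$ we have $G=G_2$, so $G(w)/w^2$ is nondecreasing there. From $w_0$ on we have $G=\min(F,Dw)$, so $G(w)/w^2$ is decreasing. This locates the minimum.

Since $G(1)=1$, we get $w_0^2\le G(w_0)\le\min(F,Mw_0)$. Thus $w_0\le M$ and $w_0\le\sqrt F$. It follows that $w_0\le\max(x_{d-1},\rho)\le4\mathrm{LB}$, by (3.1). Finally, $\tau(w_0)=\max\{w_0,F/M,r/P,k_d/P\}$ and $r/P\le\rho$. ∎

### 4.2. Segments of Variable Length

Consider a preserving algorithm. Trace the final copy of each entry of $X$ back to its initial copy. This selects one *master copy* of the entry at every time. For a pinned algorithm, we select the copy that stays in place.

Let $u_p(t)$ be $M$ minus the number of master copies on processor $p$ at time $t$. Then

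$$u_p(t)\ge0,\qquad\sum_pu_p(t)=Pm,\qquad|u_p(t+1)-u_p(t)|\le1,\qquad u_p(T)=m.\tag{4.2}$$

A *segment* is an interval of times on one processor. Its *inputs* are the words held at its start or received during it. Its *outputs* are the words sent during it or held at its end.

**Lemma 4.2.** The execution of a preserving algorithm can be partitioned into segments $S$, with widths $1\le w_S\le2M$, such that:

1. $\sum_Sw_S^2\le8Pm(T+m)$;
2. each $S$ has at most $2M$ inputs;
3. apart from copies of entries of $X$, each $S$ has at most $2w_S$ inputs and at most $2w_S$ outputs;
4. $w_S\le2(u_p(t)+m)$ at every time $t$ of a segment $S$ on processor $p$.

*Proof.* Extend $u_p$ by $u_p(t)=m$ for $t>T$. On each processor, build the segments consecutively from time $0$. A segment starting at time $t\le T$ gets width $w=u_p(t)+m$ and consists of $\ell=\lceil w/2\rceil$ times.

By (4.2), $u_p+m\ge w-(\ell-1)\ge w/2$ throughout the segment. This proves item 4. It also shows that the sum of $u_p+m$ over the segment is at least $w^2/4$.

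The last segment may run past $T$. However, (4.2) gives $w\le2m+T-t$, so it ends by time $T+m-1$. The sum of $u_p+m$ over all processors and these $T+m$ times is $2Pm(T+m)$, which proves item 1. We now cut the last segments off at time $T$.

During a segment, at most $\ell-1\le w/2\le M$ words are received, and at most as many are sent. Besides master copies, the processor holds at most $u_p(t)$ words at the start and at most $u_p(t)+\ell-1$ at the end. Items 2 and 3 follow. ∎

The lemma makes no assumption about arithmetic, and we use it again in Section 6.

### 4.3. Communication Lower Bounds

**Theorem 4.3.** Let $1\le\lambda\le\infty$. Every preserving, load balanced atomic algorithm with computation cost at most $\lambda F$ satisfies

$$T=\Omega\Big(\mathrm{LB}+\frac FM+\frac{\Phi(\lambda m)}m\Big).\tag{4.3}$$

A pinned, load balanced atomic algorithm satisfies (4.3) with $\lambda=1$, whatever its computation cost.

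*Proof.* The first term comes from Theorem 3.3.

For the second, cut one processor's execution into at most $(T+M)/M$ intervals of at most $M$ times each. An interval involves at most $2M$ entries of each tensor, and hence at most $4M^2$ terms. So $F\le4M(T+M)$. If $T\ge M$, then $F/M\le8T$. Otherwise $F\le8M^2$, and $F/M\le\min(r,\sqrt{8F})=O(\mathrm{LB})$ by (3.1).

For the third term, take a segment of width $w$ from Lemma 4.2. Its terms involve at most $\min(2w,k_l)$ entries of $A^{(l)}$. They involve at most $2w$ entries of $Y$, because each such entry has a partial sum among the outputs. They involve at most $\min\{2M,\prod_l\min(2w,n_l)\}$ entries of $X$. A term is determined by its matrix entries, and also by its two tensor entries. With load balance, the segment therefore evaluates at most $2^{d+1}G(w)$ terms.

By (4.2), at any time at most $P/(2\lambda)$ processors have $u_p(t)>2\lambda m$. Processors in this state evaluate at most $(P/2\lambda)\lambda F=nr/2$ terms in total. If $\lambda=\infty$, or if the algorithm is pinned, no processor is ever in this state.

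By item 4 of Lemma 4.2, the remaining terms lie in segments of width $w\le6\lambda m$. For these widths, (4.1) gives $G(w)\le6^{d-1}w^2F/\Phi(\lambda m)$. Summing over segments and using item 1,

$$\frac{PF}2=O\Big(\frac F{\Phi(\lambda m)}\,Pm(T+m)\Big),\qquad\text{so}\qquad\frac{\Phi(\lambda m)}m=O(T+m).$$

If $m\le4\mathrm{LB}$, then $m=O(T)$ and we are done. Otherwise $m>w_0$. Lemma 4.1 and $m\ge k_d/P$ then give

$$\frac{\Phi(\lambda m)}m=\frac{w_0\tau(w_0)}m\le\max\{4\mathrm{LB},F/M\}=O(T).\qquad∎$$

**Corollary 4.4.** Suppose in addition that both tensors are cubical and $M\le n$. Then the bound (4.3) is

$$\Omega\Big(\mathrm{LB}+\frac FM+\frac{F^{2/d}}m+\frac F{mM^{(d-2)/(d-1)}}+\frac F{\lambda^{d-2}m^{d-1}}\Big).$$

*Proof.* The fourth expression in $G$ is $w^{d+1}$ or $wn$, so $G(w)=\min(F,Mw,w^d)$. Thus $w_0=\min(F^{1/d},M^{1/(d-1)})$ and $\Phi(h)=F/\min(h,w_0)^{d-2}$. ∎

## 5. Parallel Algorithm with Borrowed Memory

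In this section, $P$ and all $n_l,r_l$ are powers of two. The matrices and $Y$ are distributed evenly. We put

$$\sigma=\sum_l\lceil k_l/P\rceil+\lceil r/P\rceil+\log_2P$$

and assume $m\ge16(d+1)\sigma$.

Cut $X$ into $b_1\times\cdots\times b_d$ blocks and $Y$ into $c_1\times\cdots\times c_d$ blocks, with all sides powers of two. Write $b=\prod b_l$ and $c=\prod c_l$, and assume $bc\le F$. A *tile* is a pair of blocks, one from each tensor. Its matrix blocks and output block occupy $z=\sum_lb_lc_l+c$ words.

If $b\le V$, each processor owns $V/b$ blocks of $X$ and is assigned all their tiles. If $b>V$, each block is spread over $b/V$ processors, which divide its tiles evenly. In either case a processor has $F/(bc)$ tiles.

Half of the workspace holds the processor's shares of the matrices and of $Y$, together with a few buffers. A quarter is reserved for a copy of the input block when $b>V$. The remaining $\mu=\lfloor m/4\rfloor$ words form the *work area*. Let $\kappa$ be the least power of two with $\kappa\mu\ge z$, and divide the processors into teams of $\kappa$.

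**Algorithm 5.1 (Multi-TTM with borrowed memory).**

1. If $b>V$, deliver each block of $X$ to all the processors that share it.
2. Run $\kappa F/(bc)$ phases. In each phase one member of every team is *active*, in rotation, and treats its next tile as follows.
   - (a) If $z>\mu$, move $z-\mu$ entries of $X$ from outside the current block into the work areas of the teammates.
   - (b) Obtain the $d$ matrix blocks of the tile from their owners.
   - (c) Evaluate the tile. All active processors do this at the same time.
   - (d) Add the resulting block into $Y$ at its owners.
   - (e) Bring back the entries moved in (a).

### 5.1. Cost Analysis

The owners of the matrices and of $Y$ have little free memory, so we use pipelined collectives.

**Lemma 5.1.** Let an array have at most $s$ entries on each processor. Suppose disjoint groups of processors request pairwise disjoint blocks of at most $w$ entries. Each block can be delivered, one entry at a time, to all members of its group in $O(w+s+\log P)$ steps with $O(1)$ buffer words per processor. The same bounds hold for adding the members' contributions to each block at its owners.

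*Proof.* Arrange each group as a balanced binary tree. Form a bipartite multigraph with one edge for each requested entry, joining its owner to the root that requests it. Its maximum degree is at most $\max(w,s)$. By König's edge coloring theorem, it is a union of that many matchings.

Proceed in rounds of three steps. The first step sends the next matching. In the other two, each tree node forwards the word it received in the previous round to its two children. All deliveries finish within $\max(w,s)+\log_2P$ rounds. For the additions, reverse the schedule and add at each node. ∎

Suppose all matrix and output blocks have at most $w$ entries, where $w\ge\sigma/2$. In a phase, the blocks requested from any one array are equal or disjoint. Lemma 5.1 therefore performs (b) and (d) in $O(w)$ steps. Parts (a) and (e) take at most $z=O(w)$ steps each. The total cost is

$$O\Big(\kappa\,\frac{Fw}{bc}\Big),\quad\text{plus } O(b+\log P)\text{ if }b>V.\tag{5.1}$$

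The algorithm is preserving, atomic and load balanced, with computation cost $\kappa F$. It is pinned if $\kappa=1$.

### 5.2. Selection of the Tile

**Lemma 5.2.** For powers of two $w,Q\ge1$, there are powers of two $b_l\le n_l$ and $c_l\le r_l$ with $b_lc_l\le w$, $c\le w$, $b\le Q$ and

$$bc=\min\Big\{F,\ Qr,\ Qw,\ \prod_l\min(w,k_l),\ w\prod_l\min(w,n_l)\Big\}.$$

*Proof.* Use logarithms to base two. Build a network with a source, a sink, a node for each mode, and nodes $X$ and $Y$. Give it the following edges:

- from the source to mode $l$, of capacity $\log w$;
- from mode $l$ to $X$ and to $Y$, of capacities $\log n_l$ and $\log r_l$;
- from $X$ and from $Y$ to the sink, of capacities $\log Q$ and $\log w$.

The source side of a cut contains neither tensor node, only $X$, only $Y$, or both. The least capacities in these four cases are the logarithms of

$$\prod_l\min(w,k_l),\qquad Q\prod_l\min(w,r_l),\qquad w\prod_l\min(w,n_l),\qquad Qw.$$

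The second is at least $\min(Qw,Qr)$. By the max-flow min-cut theorem, there is an integral flow whose value is the logarithm of the stated minimum. Take $\log b_l$ and $\log c_l$ to be its values on the two edges leaving mode $l$. ∎

**Theorem 5.3.** Let $P$ and all dimensions be powers of two, let $m\ge16(d+1)\sigma$, and let $1\le\lambda\le\infty$. For a suitable tile, Algorithm 5.1 fits in memory, has computation cost at most $\lambda F$, and has communication cost

$$O\Big(\mathrm{LB}+\frac FM+\frac{\Phi(\lambda m)}m+\sigma\Big).$$

For $\lambda=1$ it is pinned. For $\lambda=\infty$, each processor sends and receives only $O(\mathrm{LB}+F/M+\sigma)$ words.

*Proof.* Put $h=\min(w_0,\lambda m)$, so that $h\le M$ and $\Phi(\lambda m)=h\tau(h)$. Let $w$ be the largest power of two not exceeding $\max\{\sigma,h/(18(d+1))\}$. We apply Lemma 5.2 with this $w$ and a value of $Q$ chosen below. Then

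$$z\le(d+1)w\le\max\{m/16,\,h/18\}\le\lambda m/16.\tag{5.2}$$

We also have $z\le\sum_lk_l+r\le P\sigma\le P\mu$, so $\kappa\le P$ and the teams exist. If $\kappa>1$, then $\kappa<2z/\mu\le16z/m$. Hence $\kappa\le\lambda$ and $\kappa=O(1+h/m)$. This gives the claims about computation and pinning.

*Case 1: $m<8V$.* Take $Q=V/2$. Since $M<9V$, (5.2) gives $z<V/2$, so there are enough entries outside the current block for part (a). Also $Q\ge M/18$ and $Qr=F/2$, so $bc\ge G(w)/18$. The cost (5.1) is $O(\kappa\tau(w))$.

*Case 2: $m\ge8V$.* Since $M\le9m/8$, (5.2) gives $z\le m/16$ and $\kappa=1$. Let $Q$ be the largest power of two not exceeding $\min(m/4,F/\rho)$. The input block then fits in its reserved space. As $F/\rho=\max(V,\sqrt F)$, we have $Q\ge V$, and so $bc\ge\min\{G(w),Qw\}$. Moreover $F/Q=O(F/M+\rho)$, and $b>V$ implies $b\le\sqrt F=\rho$. The cost (5.1) is $O(\tau(w)+F/M+\mathrm{LB}+\sigma)$.

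Next we show that

$$\tau(w)=O(\sigma+\tau(h)).\tag{5.3}$$

If $w\le h$, then $w=\Theta(h)$, and the upper bound in (4.1) applies. If $w>h$, then $w\le\sigma$, and the lower bound in (4.1) gives $\tau(w)\le\max\{w,\tau(h)\}$.

Using $\sigma\le m$ and $h\le\tau(h)$, we obtain

$$\kappa\tau(w)=O\big((1+h/m)(\sigma+\tau(h))\big)=O\big(\sigma+\tau(h)+\Phi(\lambda m)/m\big).$$

If $h\ge m$, then $\tau(h)\le\Phi(\lambda m)/m$. Otherwise $h=w_0$, and Lemma 4.1 gives $\tau(h)=O(\mathrm{LB}+F/M+\sigma)$. This proves the cost bound.

Finally, a processor moves $O(w)$ words in a phase in which it is active, and $O(m)$ words in any other phase. Since $\kappa m=O(w)$ when $\kappa>1$, it moves $O(w)$ words in every $\kappa$ consecutive phases. Its total is thus bounded by (5.1) without the factor $\kappa$. For $\lambda=\infty$ we have $h=w_0$, so (5.3) and Lemma 4.1 give the last claim. ∎

**Corollary 5.4.** Under the assumptions of Theorem 5.3, suppose $P\ge k_d/k_{d-1}$, as is always true for cubical tensors. Among preserving, load balanced atomic algorithms with computation cost at most $\lambda F$, the least communication cost is

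$$\Theta\big(\mathrm{LB}+F/M+\Phi(\lambda m)/m+\log P\big).$$

*Proof.* Here $k_d/P\le\xi=x_{d-1}$, so $\sigma=O(\mathrm{LB}+\log P)$ by (3.1). It remains to show $T=\Omega(\log P)$. Some entry of $Y$ receives contributions from at least $P/r$ processors, so $T\ge\log_2(P/r)$. Also $F\ge r$, so $T\ge\rho/8\ge\sqrt r/8$. ∎

## 6. Lower Bounds without Atomicity

### 6.1. Monotone Algorithms

The term $F^{2/d}/m$ of Corollary 4.4 persists when partial products are reused or recomputed in any way.

**Theorem 6.1.** Let $d\ge3$, $r_1=\cdots=r_d=R$, $P\le n/r$ and $m\le V$. Every preserving monotone algorithm satisfies

$$T+m=\Omega\big(F^{2/d}/m\big).$$

*Proof.* Regard every word as a polynomial with nonnegative coefficients. Trace each term $(i,j)$ backward from $Y(j)$. At a sum, choose a summand containing the current monomial. At a product, split the monomial between the two factors.

Suppose the trace reaches a word $v$ with monomial $g$. Since nothing cancels, replacing $g$ by any other monomial of $v$ yields another term of $Y(j)$. This has two consequences.

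- **(i)** If $g$ does not contain $X(i)$, then $v$ is a scalar multiple of $g$, because only one term of $Y(j)$ contains $X(i)$.
- **(ii)** If $g=X(i)\prod_{l\in J}A^{(l)}(i_l,j_l)$, then every monomial of $v$ has this form, with the same $J$, the same $j_J=(j_l)_{l\in J}$ and the same $i_{J^c}=(i_l)_{l\notin J}$.

The words of type (ii) form a path from $X(i)$ to $Y(j)$, along which $J$ grows. Charge the term to the segment $S$ of Lemma 4.2 in which $J$ first becomes nonempty. Its *exit word* is the output through which the path next leaves $S$, or $Y(j)$ if the path ends there. Label the term with the set $J$ of its exit word.

Fix a segment $S$ of width $w$ and a label $J$ of size $q\ge1$. Let $E$ be the set of pairs $(i,j_J)$ arising from terms charged to $S$ with this label. We bound three projections of $E$.

- The path enters $S$ through a multiple of $X(i)$. So $i$ takes at most $2M\le4V$ values.
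- By (ii), the exit word determines $(i_{J^c},j_J)$. So this pair takes at most $2w$ values.
- For $l\in J$, the entry $A^{(l)}(i_l,j_l)$ joins the path inside $S$, so its trace passes through an input of $S$ of type (i). Such an input contains only one entry of $A^{(l)}$. So $(i_l,j_l)$ takes at most $2w$ values.

It follows that

$$|E|=O(w^{q+1}),\qquad|E|=O\big((Vw^{q+1})^{1/2}\big),\qquad|E|=O(VR^q).\tag{6.1}$$

The middle estimate is the Loomis–Whitney inequality for the triples $(i_J,j_J,i_{J^c})$. We claim that

$$|E|=O\big(w^2V^{1-2/d}R^{q-2}\big).\tag{6.2}$$

- If $q=1$, use the first estimate in (6.1). The assumption $V\ge R^d$ gives $V^{1-2/d}\ge R$.
- If $q=2$, take the geometric mean of the first two estimates with weights $1/3$ and $2/3$. This gives $O(w^2V^{1/3})$, and $1/3\le1-2/d$.
- If $3\le q<d$, use the last two estimates with weights $\eta=4/(q+1)$ and $1-\eta$. This gives $O(w^2V^{1-\eta/2}R^{q-q\eta})$, where $\eta/2\ge2/d$ and $q\eta\ge2$.
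- If $q=d$, the matrix entries determine the term, so $|E|=O(w^d)$. Combine this with the last estimate, with weights $2/d$ and $1-2/d$.

Each element of $E$ accounts for at most $R^{d-q}$ terms. Summing (6.2) over labels and segments, Lemma 4.2 gives

$$PVR^d=O\big(V^{1-2/d}R^{d-2}\,Pm(T+m)\big).$$

Since $F^{2/d}=V^{2/d}R^2$, the theorem follows. ∎

### 6.2. Smooth Algorithms

When cancellation is allowed, terms can no longer be traced. We count instead how many independent parameters of $X$ a segment can contribute to the result.

**Theorem 6.2.** Every preserving smooth algorithm satisfies

$$T+m=\Omega\Big(\frac V{mM^{1-2/d}}\Big),$$

which is $\Omega(V^{2/d}/m)$ when $m\le V$. Every pinned smooth algorithm satisfies $T+m=\Omega(V/m^{d-1})$. Both bounds hold even if only one entry of $Y$ is required.

*Proof.* Apply Lemma 4.2. Call an output of a segment a *node* unless it is a copy of an entry of $X$. Each node $v$ of a segment $S$ is a smooth function of the inputs of $S$ that arrived before it was produced. Apart from entries of $X$, the segment has at most $2w_S$ inputs. Each of these is an initial matrix entry or a node. The dependencies among nodes are acyclic, even when segments overlap in time. The result $y=Y(1,\dots,1)$ is a node.

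*Taylor expansion.* Write $A$ for the list of matrices. Fix a value $A_0$, and let $X$ range over an open set such that the algorithm is correct near $(X,A_0)$. For a node or matrix entry $v$, let $\delta_v$ be the Taylor polynomial of $v(X,A)-v(X,A_0)$ in $A-A_0$. All computations with these polynomials discard degrees above $d$.

Expand the function computing a node $v$ in the inputs of its segment other than entries of $X$, around their values at $(X,A_0)$. This gives

$$\delta_v=L_v(\delta)+H_v(\delta),$$

where $L_v$ has degrees $1,\dots,d-1$ and $H_v$ is homogeneous of degree $d$. Their coefficients are smooth functions of the values at $(X,A_0)$ of the at most $2M$ inputs of the segment.

*Combining the top degree.* Define $\delta'$ recursively by $\delta'_v=L_v(\delta')$, with $\delta'=\delta$ on matrix entries. We claim that

$$\delta_v=\delta'_v+\sum_{v'}\gamma_{v,v'}H_{v'}(\delta'),\tag{6.3}$$

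where the sum is over nodes and the scalars $\gamma_{v,v'}$ depend smoothly on $X$.

Suppose this holds for the arguments of $v$. On those arguments, $\delta-\delta'$ is homogeneous of degree $d$. Its product with any polynomial without constant term is therefore discarded. So $H_v(\delta)=H_v(\delta')$, and $L_v(\delta)-L_v(\delta')$ is the linear part of $L_v$ applied to $\delta-\delta'$. This proves (6.3) by induction.

For each segment put $H_S=\sum_{v\text{ a node of }S}\gamma_{y,v}H_v$. This is a single form in at most $2w_S$ variables, and

$$\delta_y=\delta'_y+\sum_SH_S(\delta').\tag{6.4}$$

*Counting parameters.* Let $\theta_S(X)$ list the coefficients of $H_S$ and of $L_v$ for all nodes $v$ of $S$. Its length is at most

$$(2w_S)^d+2w_S(d-1)(2w_S)^{d-1}=d(2w_S)^d.$$

It is also a smooth function of at most $2M$ input values and at most $2w_S\le4M$ scalars $\gamma_{y,v}$. Hence its Jacobian with respect to $X$ has rank at most $\min\{d(2w_S)^d,6M\}$.

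By (6.4), the coefficients of $\delta_y$ are fixed polynomials in the lists $\theta_S$. The coefficient of $\prod_l(A-A_0)^{(l)}(i_l,1)$ in $\delta_y$ is $X(i)$. Thus the identity map on an open subset of $\mathbb R^n$ factors smoothly through these lists. By the chain rule,

$$n\le\sum_S\min\{d(2w_S)^d,\,6M\}.\tag{6.5}$$

Each summand is $O(w_S^2M^{1-2/d})$, so Lemma 4.2 gives $n=O(M^{1-2/d}Pm(T+m))$. This is the first bound. For a pinned algorithm $w_S\le4m$, so each summand is $O(w_S^2m^{d-2})$. This gives the second. ∎

## 7. Parallel Algorithm that Overwrites the Tensor

All the workspace bounds above assume that a copy of the tensor remains unaltered. We now drop that assumption. A processor adds incoming matrix entries to tensor entries that it is not currently using, and later subtracts them.

Fix a tile, and let $f(B_1,\dots,B_d)$ be the Multi-TTM of its input block with $b_l\times c_l$ matrices $B_l$. Let $A_1,\dots,A_d$ be the actual matrix blocks of the tile. For arbitrary matrices $Z_l$ of the same sizes,

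$$\sum_{J\subseteq[d]}(-1)^{d-|J|}f\big(Z_1+\mathbf 1_{1\in J}A_1,\dots,Z_d+\mathbf 1_{d\in J}A_d\big)=f(A_1,\dots,A_d).\tag{7.1}$$

Indeed, the left side takes one finite difference in each argument of a multilinear map.

**Algorithm 7.1 (Multi-TTM in the storage of the tensor).** Assign tiles as in Section 5. All processors work concurrently, and each treats its tiles in turn as follows.

1. Choose $\sum_lb_lc_l$ cells holding entries of $X$ outside the current block. Regard their contents as $Z_1,\dots,Z_d$.
2. Visit the sets $J\subseteq[d]$ in a cyclic Gray code starting at $\emptyset$. At each set:
   - (a) Evaluate $(-1)^{d-|J|}f$ on the current contents of the cells, and add the result into $Y$. Produce each entry only when the collective calls for it.
   - (b) Let $l$ be the index that enters or leaves $J$ next. Receive $A_l$ one entry at a time, adding it to its cells if $l$ enters and subtracting it if $l$ leaves.

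**Theorem 7.1.** Let $P$ and all dimensions be powers of two, and let $V\ge2d\sigma$. In exact arithmetic over any commutative ring, Algorithm 7.1 with a suitable tile computes $Y$ and restores $X$. It uses $O(1)$ words per processor beyond even shares of the inputs and output. Its communication cost is $O(\mathrm{LB}+r+\sigma)$, which is $O(\mathrm{LB}+\sigma)$ when $P\le n/r$.

*Proof.* Define $G$, $\tau$ and $w_0$ with $V$ in place of $M$. Apply Lemma 5.2 with $Q=V/2$ and with $w$ the largest power of two not exceeding $\max\{\sigma,w_0/(2d)\}$. Then $b\le V/2$ and $\sum_lb_lc_l\le dw\le V/2$, so the cells in step 1 exist. Also $bc\ge G(w)/2$.

At the set $J$, the cells contain $Z_l+\mathbf 1_{l\in J}A_l$. So (7.1) proves correctness. The Gray code returns to $\emptyset$, so $X$ is restored after every tile. One entry of $f$ can be evaluated with two registers, and Lemma 5.1 needs only constant buffer space.

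Each tile uses $2^{d+1}$ collectives of cost $O(w)$, for a total of $O(\tau(w))$. The argument for (5.3) bounds this by $O(\sigma+\tau(w_0))$. Lemma 4.1 and $F/V=r$ give the first cost bound. If $P\le n/r$, then $r=\rho\le4\mathrm{LB}$. ∎

## 8. Comparison for Cubical Tensors

We now derive the table in Section 1. Let $d\ge3$, $n_l=N$ and $r_l=R$, with $N$, $R$ and $P$ powers of two. Put $W=F^{1/d}=NR/P^{1/d}$, and assume

$$r\le W,\qquad16(d+1)\sigma\le m\le W.$$

Then $V\ge W^{d-1}$, so $m\le V$, $P\le n/r$ and $w_0=W$. Also $\mathrm{LB}=\Theta(W)$ and $F/M\le W$. By Corollaries 4.4 and 5.4, the least cost of a preserving, load balanced atomic algorithm with computation cost at most $\lambda F$ is

$$\Theta\Big(\frac{W^2}m+\frac{W^d}{\lambda^{d-2}m^{d-1}}\Big).\tag{8.1}$$

Thus accepting a factor $\lambda$ in computation saves a factor $\lambda^{d-2}$ in communication, until $\lambda=W/m$.

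The endpoints $\lambda=1$ and $\lambda=\infty$ give the costs in the first two rows of the table. Theorem 6.1 extends the second lower bound to monotone algorithms. Since $V=W^d/R^d$, Theorem 6.2 extends both lower bounds to smooth algorithms, with constants depending on $R$. The additive $m$ in these two theorems is absorbed when $m\le\varepsilon W$ for a sufficiently small constant $\varepsilon$. Theorem 7.1 gives the third row.

For example, take $d=3$, fixed $R$, $N\ge P\log_2P$ and $m=64\sigma$. The workspace is then a constant multiple of one processor's share of the matrices. As $P$ grows, the three costs are

$$\Theta(NP),\qquad\Theta(NP^{1/3}),\qquad O(NP^{-1/3}).$$

The first two are optimal among all pinned and all preserving smooth algorithms, respectively. The bound of [1] is $\Theta(NP^{-1/3})$ in this example.

## 9. Conclusions

When the input tensor fills most of the machine, the cost of Multi-TTM depends on the remaining workspace and on how the tensor may be handled. In the cubical, small-rank setting, borrowing memory reduces the optimal cost from $\Theta(W^d/m^{d-1})$ to $\Theta(W^2/m)$. For bounded ranks, no smooth algorithm does better without altering the tensor, and altering it temporarily brings the cost down to $O(W)$.

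Three questions remain open. Theorem 6.2 does not grow with the ranks, so the optimal cost of preserving smooth algorithms at large ranks is unknown. Algorithm 7.1 relies on exact cancellation, and we have not established a floating point counterpart. Finally, we have not optimized latency or leading constants.

## References

1. H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, *Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 450–477. Theorem numbers refer to arXiv:2207.10437.
2. J.-W. Hong and H. T. Kung, *I/O complexity: The red-blue pebble game*, STOC, 1981.
3. D. Irony, S. Toledo, and A. Tiskin, *Communication lower bounds for distributed-memory matrix multiplication*, J. Parallel Distrib. Comput., 64 (2004).
4. M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, *Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1*, arXiv:1308.0068.
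5. G. Ballard, N. Knight, and K. Rouse, *Communication lower bounds for matricized tensor times Khatri-Rao product*, IPDPS, 2018.
6. G. Ballard, A. Klinvex, and T. G. Kolda, *TuckerMPI: A parallel C++/MPI software package for large-scale data compression via the Tucker tensor decomposition*, ACM Trans. Math. Software, 46 (2020).
7. R. Minster, Z. Li, and G. Ballard, *Parallel randomized Tucker decomposition algorithms*, arXiv:2211.13028.
8. T. Lam, P. Tiwari, and M. Tompa, *Trade-offs between communication and space*, J. Comput. System Sci., 45 (1992).
9. P. Beame, M. Tompa, and P. Yan, *Communication-space tradeoffs for unrestricted protocols*, SIAM J. Comput., 23 (1994).
10. E. Solomonik, E. Carson, N. Knight, and J. Demmel, *Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations*, SPAA, 2014.
11. J. Alwen and V. Serbinenko, *High parallel complexity graphs and memory-hard functions*, STOC, 2015.
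12. P. Beame and N. Kornerup, *Cumulative memory lower bounds for randomized and quantum computation*, arXiv:2301.05680.
13. H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980).
14. D. Hilbert, *Mathematical problems*, Bull. Amer. Math. Soc., 8 (1902).
15. M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., 21 (1992).
16. H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, *Computing with a full memory: Catalytic space*, STOC, 2014.
17. J. Cook and I. Mertz, *Catalytic approaches to the tree evaluation problem*, STOC, 2020.
18. J.-G. Dumas and B. Grenet, *In-place accumulation of fast multiplication formulae*, arXiv:2307.12712.
19. A. Morrison Orozco, N. Sheffield, and R. Williams, *Computing faster with a full memory: Catalytic algorithms break time-space lower bounds*, arXiv:2610.24377.
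20. L. H. Loomis and H. Whitney, *An inequality related to the isoperimetric inequality*, Bull. Amer. Math. Soc., 55 (1949).
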